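# Transformers Provably Invent Symbolic Multi-step Reasoning from Outcome Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models that are rewarded only for correct final answers begin, often abruptly, to write intermediate steps that nobody showed them. Most training theory for chain of thought assumes that these steps are supplied. We prove that they can be invented, on the task of finding the root-to-goal path in a tree. A one-layer attention policy starts from zero weights, may think or answer at once, and receives one bit of reward for its answer. We train it by sampled policy gradient on perfect $d$-ary trees with $n$ edges, for any fixed depth at least two and large $d$. The model first learns to guess, and it remains at chance until training time $(s_\star-o(1))n$. By time $(s_\star+o(1))n$ it has acquired an algorithm: write the path backward from the goal, stop at the root, and read the scratchpad in reverse. The constant $s_\star\approx1.37$ is explicit and depends on neither the depth nor the thinking budget. The learned algorithm generalizes to deeper trees and to single-source acyclic graphs. Two lower bounds show what the discovery depends on. On path-star graphs with arms of length $\ell$, the plateau lasts $\Omega(n^\ell)$. A penalty of $\lambda$ per thought prolongs it to $\exp(\Omega(\min\{\lambda n,d\}))$.

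**Keywords:** training dynamics of transformers, chain of thought, reinforcement learning, emergence, generalization

## 1 Introduction

Chain of thought (CoT) lets a transformer spread a computation over many generated tokens (Wei et al., 2022). Guo et al. (2025) reported that reinforcement learning (RL) on final answers can elicit this behavior without demonstrations, including sudden changes of strategy that they called "aha moments".

Theory has mostly addressed a different question. Given a dataset of correct reasoning traces, gradient descent provably learns to imitate them on parity, state tracking and graph problems (Wen et al., 2025; Kim and Suzuki, 2025; Huang et al., 2025; Yang et al., 2025; Ma and Sojoudi, 2026). In these results, the algorithm is chosen by whoever writes the traces. Two difficulties arise when nobody does.

- *Writing and reading have to emerge together.* An intermediate result is worth writing only if it will be read. It is worth reading only if it is informative.
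- *Answering directly competes with thinking.* A model can earn some reward by guessing, and it learns this first. The reward says nothing about what to think, in which order, or when to stop.

### 1.1 Inventing a scratchpad: path finding on trees

Both difficulties occur in the path-finding task of Brinkmann et al. (2024). The prompt lists the edges of a tree, its root and a goal leaf, and the answer is the path from root to goal. Walking down from the root requires a choice at every vertex, whereas walking up from the goal requires none.

Yang et al. (2025) proved that a one-layer transformer learns this task if every training example contains the goal-to-root path, a marked turning point, and then the answer. We remove this supervision and ask whether the reward for the answer is enough to produce the same algorithm.

### 1.2 Our contributions

- *Construction.* We describe a one-layer policy that may copy any edges to a scratchpad before answering. It can solve path finding, and it can do so reliably only by writing down the whole path first (Theorem 1).
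- *Optimization.* From zero initialization, policy gradient with polynomially many rollouts finds the backward-then-forward algorithm (Theorem 2). It needs no curriculum, pretraining or intermediate reward. Accuracy jumps from chance to $1-o(1)$ in a vanishing fraction of the training time, and we determine the time of the jump to first order.
- *Generalization.* After training for time $t$, even on trees of depth two, the error is $O(\widetilde N\widetilde m/t)$ on every single-source acyclic graph with $\widetilde N$ edges and depth $\widetilde m$ (Theorem 3).
- *Obstructions.* The discovery is delayed by large factors if the first useful thought earns no partial credit, or if thoughts are slightly penalized (Theorem 4).

The mechanism is a feedback loop. A thought that repeats the goal's incoming edge slightly improves the last step of a guess. Writing such thoughts makes them worth reading, and reading them makes them worth writing. On the time scale $n$, this loop is a differential equation whose solution blows up in finite time.

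### 1.3 Related work

**Optimization theory for CoT.** Our task, token format and target algorithm come from Yang et al. (2025), who train on complete traces. Ma and Sojoudi (2026) extend trace supervision to depth-first search. Bachmann and Nagarajan (2024) showed that next-token training on answers alone fails on path-star graphs. Huang et al. (2026) explain how multi-token prediction induces a reverse-reasoning circuit inside a transformer.

**Reasoning from rewards.** The closest result is that of Ran-Milo et al. (2026). They prove that outcome rewards teach a one-layer transformer to traverse a chain, provided that the data contain easy instances. Their answer is the endpoint of the generated walk. Here the scratchpad is optional, runs opposite to the answer, and helps only if a second mechanism learns to consult it. Yang et al. (2026) analyze policy gradient for searching a hidden tree, where the generated tokens are actions in an environment. Tsilivis et al. (2025) show that RL amplifies reasoning traces that were present in pretraining. To our knowledge, Theorem 2 is the first proof that outcome rewards create such a write-then-read procedure from zero weights, and the first to locate its emergence sharply.

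**Training dynamics of softmax policies.** Tabular convergence theorems (Agarwal et al., 2021) do not apply here, because our policy shares parameters across histories and does not observe whether its thoughts are useful. The coordination of writing and reading resembles reinforcement in signaling games (Argiento et al., 2009). The exponent $\ell$ in Theorem 4 is analogous to the information exponent of Ben Arous et al. (2021).

**Notation.** Let $\sigma(x)=1/(1+e^{-x})$. For a vector, $|a|$ is the maximum norm, and $b\le1$ is meant entrywise. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the training depth $m$ and the budget $L$.

## 2 Formulation

**Path finding.** An *instance* is a directed acyclic graph, a root $r$ from which every vertex is reachable, and a goal $g\ne r$. An edge $f$ runs from $\mathsf{par}(f)$ to $\mathsf{ch}(f)$. A correct answer lists, in order, the edges of a path from $r$ to $g$.

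**Input embedding.** Vertices have orthonormal embeddings $x_v$, and the blank $\varnothing$ has embedding $0$. A token consists of the pair $(x_{\mathsf{par}},x_{\mathsf{ch}})$ and a tag that identifies it as prompt, thought or answer. The prompt lists the edges in any order, then the root marker $(\varnothing,r)$, then the goal marker $(g,\varnothing)$.

**Transformer architecture.** The query $u$ is the last token. A key–query matrix $\Theta\otimes I$ with $\Theta\in\mathbb R^{2\times2}$ scores a key $f$ by a linear combination of the four indicators

$$
\begin{aligned}
\phi_\uparrow&=\mathbf 1\{\mathsf{ch}(f)=\mathsf{par}(u)\},&\quad \phi_\downarrow&=\mathbf 1\{\mathsf{par}(f)=\mathsf{ch}(u)\},\\
\phi_{\rm p}&=\mathbf 1\{\mathsf{par}(f)=\mathsf{par}(u)\},&\quad \phi_{\rm c}&=\mathbf 1\{\mathsf{ch}(f)=\mathsf{ch}(u)\}.
\end{aligned}
$$

Symmetry under renaming of vertices reduces population training to blocks of this kind in Yang et al. (2025). We take the reduced form as our model. Value maps are the identity, and the next token is sampled from the attention weights, as in a pointer network (Vinyals et al., 2015). There are three heads.

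- The **controller** decides whether to think again, by a softmax over two options. It continues with probability $q=\sigma(\kappa)$ if $\mathsf{par}(u)\ne r$, and with probability $q_r=\sigma(\kappa_r)$ if $\mathsf{par}(u)=r$.
- The **writer** attends to the prompt edges with scores $w\phi_\uparrow+\langle a,(\phi_\downarrow,\phi_{\rm p},\phi_{\rm c})\rangle$. It appends the sampled edge as a thought.
- The **reader** attends to the prompt edges and the thoughts with scores $\mu\phi_\downarrow+\langle b,(\phi_\uparrow,\phi_{\rm p},\phi_{\rm c})\rangle+\beta\mathbf 1\{f\text{ is a thought}\}$. It appends the sampled edge to the answer.

All of $\theta=(w,a,\kappa,\kappa_r,\mu,b,\beta)\in\mathbb R^{11}$ is trained. The writer and reader have the same four indicators, and training treats them alike. The letters $w$ and $\mu$ only single out the coordinates that will turn out to grow.

**Multi-step reasoning and reward.** The controller and writer alternate until the controller stops or $L$ thoughts have been written. The root marker is then emitted, and the reader runs until it outputs an edge into $g$ or has output as many edges as the graph has. The reward is $1$ if the answer is correct and $0$ otherwise. The thoughts are never inspected.

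## 3 Construction of Transformers

**Theorem 1 (Construction and necessity of the scratchpad).**

1. *Suppose $|a|\le1$, $b\le1$ and $\mu\ge0$. Consider an instance with $\widetilde N$ edges whose longest path has $\widetilde m$ edges, and a budget of at least $\widetilde m$. Except with probability*
$$21\,\widetilde m\,\big(\widetilde Ne^{-w}+e^{-\kappa}+e^{\kappa_r}+\widetilde Ne^{-\beta}+\widetilde me^{-\mu}\big),$$
*the thoughts trace a path backward from $g$ to $r$, and the answer is its reversal.*
2. *Consider a perfect $d$-ary tree and any $\theta$. Conditionally on thoughts that omit $j$ edges of the correct path, the answer is correct with probability at most $d^{-j}$.*

The five terms in the first part correspond to five skills: stepping to the parent, continuing to think, stopping at the root, trusting the scratchpad, and extending the answer from its last vertex. Only the last is needed for guessing. By the second part, a model that does not think has accuracy at most $d^{-m}$ on trees of depth $m$.

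## 4 Training Dynamics and Generalization of Transformers

**Training distribution.**

**Assumption 1.** *Fix $m\ge2$ and $L\ge2m$. A training instance is a perfect $d$-ary tree of depth $m$ whose goal is a uniformly random leaf. It has $n=d+\dots+d^m$ edges.*

Let $J(\theta)$ be the probability of reward.

**Training.** Start from $\theta_0=0$. At iteration $k$, sample $B$ rollouts on fresh instances, and let $B_k$ be the number that are rewarded. If $B_k>0$, update

$$\theta_{k+1}=\theta_k+\frac{\eta_k}{B_k}\sum_{\omega\text{ rewarded}}\nabla\log P_{\theta_k}(\omega),\qquad \eta\,\frac{B_k}{B}\le\eta_k\le\eta. \tag{1}$$

Otherwise make no update and set $\eta_k=0$. The choice $\eta_k=\eta B_k/B$ is REINFORCE (Williams, 1992). The choice $\eta_k=\eta$ is on-policy fine-tuning on successful rollouts, in the spirit of Zelikman et al. (2022).

To cover both, we measure *training time* by $t_k=\sum_{j<k}\eta_j$. We write $\theta(t)$ for the linear interpolation of the iterates, and $J(t)=J(\theta(t))$.

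### 4.1 Optimization from outcome rewards

For $x\in(0,1]$, let $\kappa(x)\ge0$ solve $\kappa+e^\kappa=x-\log x$. Define

$$s_\star=\int_0^1\big(1+e^{-\kappa(x)}\big)\,x\,e^{1-x}\,dx. \tag{2}$$

Then $e-2<s_\star<2(e-2)$, and numerically $s_\star\approx1.37$.

**Theorem 2 (Emergence of the algorithm).** *Suppose Assumption 1 holds, $\delta\in(0,1/20]$ and $d\ge d_0(m,L,\delta)$. Let $2n\le T\le e^{\sqrt d}$, $\eta=T^{-3}$ and $B=\lceil n^mT^5\rceil$. With probability at least $1-e^{-cT}$, the training time reaches $T$ within $\lceil4n^mT^4\rceil$ iterations, and the following hold.*

1. *(Plateau.) For all $t\le(s_\star-\delta)n$, we have $J(t)\le(1+\delta)d^{-m}$. If also $t\ge\sqrt d$, then $J(t)\ge(1-\delta)d^{-m}$.*
2. *(Discovery.) There is a time $t_\star\le(s_\star+\delta)n$ with the following property. For $t\in[t_\star,T]$ and $h=1+t-t_\star$,*
$$e^w\ge cnh,\quad e^\beta\ge cdh,\quad \min\{e^\kappa,e^{-\kappa_r},e^\mu\}\ge ch,\quad |a|\le1,\quad b\le1,\quad\mu\ge0. \tag{3}$$
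*With probability at least $1-C/h$, a rollout of $\theta(t)$ writes exactly the goal-to-root path, stops, and answers correctly.*

For fixed $m$, the total number of rollouts is polynomial in $T$. We have not optimized the exponents.

The proof shows in which order the skills are learned.

- Guessing is learned first, in time $o(n)$.
- On the plateau, accuracy barely changes, but the parameters move. To first order,
$$\log J=\log J_\varnothing(\mu,b)+\frac1n\,\sigma(\kappa)\,(e^w-1)\,e^\beta, \tag{4}$$
where $J_\varnothing$ is the accuracy without thoughts. The second term is a product of thinking, writing and reading. Its gradient flow blows up at time $s_\star n$.
- Only the first thought contributes to (4). The same parameter $w$ governs every later step, so partial credit for one step trains the whole recursion.
- Stopping at the root is learned last. Once the writer can climb the tree, thinking past the root produces a second, misleading path.

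### 4.2 Generalization

**Theorem 3 (Generalization).** *On the event of Theorem 2, let $t\in[2n,T]$. Take any instance with $\widetilde N$ edges whose longest path has $\widetilde m$ edges. The policy $\theta(t)$, run with any budget of at least $\widetilde m$, answers correctly with probability at least $1-C\widetilde N\widetilde m/t$.*

The test graph need not be a tree, and its depth, size and degrees are unrelated to those seen in training.

### 4.3 Two obstructions to discovery

A *path-star* consists of $d$ disjoint paths of $\ell$ edges leaving the root, with the goal at the end of a uniformly random arm. The only choice is at the root, so thinking helps only after $\ell$ consecutive correct steps.

**Theorem 4 (Long plateaus).** *Consider the exact flow $\dot\theta=\nabla\log\mathbb E[\text{reward}]$ from $\theta=0$, which is the small-step, large-batch limit of (1). Let $d$ be sufficiently large.*

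1. *Train on path-stars with fixed $\ell\ge2$, fixed budget $L$, and $n=d\ell$. Then $J(t)\le2/d$ for all $t\le cn^\ell$, where $c=c(\ell,L)>0$.*
2. *Train under Assumption 1, but multiply the reward by $e^{-\lambda K}$, where $K$ is the number of thoughts and $C/n\le\lambda\le1$. Then the probability of a correct answer is at most $2d^{-m}$ for all $t\le\exp(c\min\{\lambda n,d\})$.*

Both are failures of optimization. By Theorem 3, a model trained on shallow branching trees solves path-stars. Under the penalty, the backward-then-forward algorithm still earns nearly $e^{-\lambda m}$, which is far more than guessing earns.

## 5 Conclusion

Outcome rewards suffice for a one-layer attention policy to invent a two-stage algorithm, including the content of its scratchpad and the rule for ending it. The discovery is abrupt because writing and reading reinforce each other.

Our model has fixed copy values, fixed attention masks, and key–query blocks that are tied across vertex names. The analysis requires a branching factor that is large relative to the training depth and the budget. Training directly on deep binary trees, and learning the value maps as well, remain open.

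## Appendix A. Construction Analysis

**Proof of Theorem 1.** Suppose that the thoughts so far form a backward path from $g$ to a vertex $v\ne r$. There is at least one edge into $v$. Each such edge has weight $e^w$, since acyclicity makes its other indicators vanish. Every other edge has weight at most $e^3$. So the path is extended except with probability $e^{-\kappa}+e^3\widetilde Ne^{-w}$. It reaches $r$ within $\widetilde m$ steps, and the controller then stops except with probability $e^{\kappa_r}$.

Each vertex of this path other than $g$ is the parent of exactly one thought. When the reader is at that vertex, this thought has weight $e^{\mu+\beta}$. The prompt edges have total weight at most $e^3\widetilde Ne^\mu$, and the other thoughts have total weight at most $e^3\widetilde me^\beta$. A union bound and $e^3<21$ give the first part.

For the second part, suppose that a path edge is not among the thoughts. Then its only copy has the same weight as each of its $d-1$ siblings in the prompt, so the reader selects it with probability at most $1/d$. ∎

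## Appendix B. Convergence Analysis

Throughout, $d$ is sufficiently large. The correct path has vertices $g=v_0,v_1,\dots,v_m=r$ and edges $f_i=(v_i,v_{i-1})$. Set

$$\rho=e^\beta,\qquad \zeta=e^{-\mu}n/d,\qquad\bar\zeta=\min\{\zeta,1\},\qquad\psi=(w,a,\kappa,\kappa_r,\beta).$$

An estimate holds *in $C^1$* if its error term and all first partial derivatives of that term in $\psi$ obey the stated bound.

Every decision is a softmax with $0/1$ features, and a rewarded rollout has at most $2L+m$ decisions. Hence the gradient and Hessian of its log-probability are $O(1)$, uniformly in $\theta$. The same holds for any sequence of thoughts. We refer to this fact as *bounded scores*.

### B.1 Proof of Theorem 2

**Reward simplification.** Let $\mathcal S$ be the list of thoughts. Let $N(f)$ count the copies of $f$ in $\mathcal S$, and let $N(v)$ count the thoughts with parent $v$.

When the reader is at $v_i$, call a candidate *valid* if its parent is $v_i$. For valid candidates, only $\phi_\downarrow$ is nonzero. Dividing all weights by $e^\mu$, the probability of reward given $\mathcal S$ and $g$ is

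$$R(\mathcal S,g)=\prod_{i=1}^m\frac{1+\rho N(f_i)}{d+\rho N(v_i)+e^{-\mu}(Y_i+\rho Y_i')}. \tag{5}$$

Here $Y_i$ is the total weight of the invalid prompt edges, and it depends only on $i$ and $b$. The total weight of the invalid thoughts is $\rho Y_i'$. If $b\le1$, then $n/2\le Y_i\le Cn$ and $0\le Y_i'\le C$.

The odds of an invalid move at $v_i$ are

$$z_i=\frac{e^{-\mu}(Y_i+\rho Y_i')}{d+\rho N(v_i)}.$$

A rewarded rollout makes only valid moves, so

$$\partial_\mu\log J=\mathbb E\Big[\sum_i\frac{z_i}{1+z_i}\,\Big|\,\text{reward}\Big]\ge0,\qquad\nabla_b\log J\le0. \tag{6}$$

Put $D_i=d+e^{-\mu}Y_i$ and $y_i=\rho\,(N(v_i)+e^{-\mu}Y_i')$. Level $i$ contributes the following term to $\partial_\beta\log R$:

$$\frac{\rho N(f_i)}{1+\rho N(f_i)}-\frac{y_i}{D_i+y_i}=\frac{D_i}{D_i+y_i}-\frac1{1+\rho N(f_i)}. \tag{7}$$

**Averaging over the goal.** The reader's choices do not depend on the goal. For fixed $\mathcal S$, it follows that

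$$\mathbb E_gR(\mathcal S,g)=d^{-m}V(\mathcal S),\qquad V(\mathcal S)=\mathbb E_{\rm path}\prod_i(1+z_i)^{-1}\le1. \tag{8}$$

The last expectation is over the path drawn by the reader when it is restricted to valid candidates.

The thoughts depend on the goal only through the first thought. Define

$$p=\frac{e^w}{n-1+e^w},\qquad \pi=\frac{e^w-1}{n-1+e^w},\qquad\text{so that}\quad\partial_w\pi=p(1-\pi).$$

If a first thought is written, its law is $\pi\delta_{f_1}+(1-\pi)\,\mathrm{Uniform}$. This is a signed combination when $w<0$. Therefore

$$J=(1-q)J_\varnothing+q(1-\pi)J_u+q\pi J_1. \tag{9}$$

Here $J_\varnothing$, $J_u$ and $J_1$ are the probabilities of reward with no thoughts, with a uniform first thought, and with first thought $f_1$, respectively. In the first two cases, $\mathcal S$ is independent of $g$. So (8) gives $J_\varnothing=d^{-m}V(\varnothing)$ and $J_u=d^{-m}\,\mathbb EV(\mathcal S)$. Both are at most $d^{-m}$.

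**Moves of the writer.** Call a move an *ascent* if $\phi_\uparrow=1$, and a *jump* otherwise. Exactly one ascent is available unless the query has parent $r$, in which case none is. At most $O(d)$ edges have another nonzero indicator.

Let $\mathcal B$ be the branch containing the goal, which consists of $f_m$ and the edges below it. It has $n/d$ edges. A jump is *exceptional* if it lands in $\mathcal B$ or has a nonzero indicator. When $|a|\le1$, the following hold.

- **(W1)** The odds of an available ascent are within a factor $2$ of $p/(1-p)$.
- **(W2)** Given a jump, each possible target has probability $\Theta(1/n)$. In particular, the jump is exceptional with probability $O(1/d)$.
- **(W3)** If there is no exceptional jump, then every thought from the first jump onward lies outside $\mathcal B$. By (5), appending such thoughts can only decrease $R$.

**Gradient estimates.** The next five lemmas are proved in Sections B.1.2–B.1.6. The first reduces the sampled algorithm to a perturbed flow.

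**Lemma 1 (Sampling and discretization).** *With probability at least $1-e^{-cT}$, the training time reaches $T$ within $\lceil4n^mT^4\rceil$ iterations, and almost everywhere on $[0,T]$,*

$$\dot\theta=\nabla\log J(\theta)+\xi,\qquad|\xi|\le T^{-2}. \tag{10}$$

**Lemma 2 (The plateau).** *Suppose $|w|,|\beta|,|a|\le M$, $b\le1$ and $d\ge d_0(m,L,M)$. Then $\partial_\mu\log J\ge\bar\zeta/5$, and in $C^1$,*

$$\frac{V(\mathcal S)}{V(\varnothing)}=1+O_M\Big(\frac{\bar\zeta}d\Big),\qquad \frac J{J_\varnothing}=1+\frac{q(e^w-1)\rho}n+O_M\Big(\frac1{nd}+\frac{\bar\zeta}d\Big).$$

After the plateau, the natural unit of speed is the share $I$ of the reward that comes from the last term of (9). We collect the remaining effects in an error $\Delta$:

$$I=\frac{q\pi J_1}J,\qquad\Delta=\frac{|J_u-J_\varnothing|+|\nabla_\psi J_u|}J+|\xi|.$$

**Lemma 3 (Growth below thresholds).** *Let $\alpha_0=1/(16L)$. There is a constant $\alpha_1>0$ with the following property. Suppose $w\ge1$, $\rho\ge3$, $|a|\le1$, $b\le1$, $\zeta\le1$ and $J_1\ge4d^{-m}$. Then along (10),*

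- *$\dot w\ge I/2-\Delta$ if $p\le\alpha_0$;*
- *$\dot\kappa\ge I/2-\Delta$ if $q\le\alpha_0$;*
- *$\dot\beta\ge I/2-\Delta$ if $\rho\le\alpha_1d$.*

**Lemma 4 (The transition).** *There is a constant $\rho_0$ with the following property. Suppose $\rho_0\le\rho\le n$, $q\ge\alpha_0/2$, $|a|\le1$, $b\le1$ and $\zeta\le1$. Then $J_1\ge4d^{-m}$. Both $d^mJ_u$ and $d^mJ_\varnothing$ equal $1+O(\zeta)$ in $C^1$. Moreover,*

$$|\nabla_a\log J_1|\le C/d,\qquad\partial_{\kappa_r}\log J_1\le C/d,\qquad\partial_\beta\log J_1\le Cd/\rho.$$

**Lemma 5 (After the transition).** *Suppose $p,q\ge\alpha_0/2$, $\rho\ge\alpha_1d/2$, $\kappa_r\le1$, $|a|\le1$, $b\le1$ and $\zeta\le1$. Then $J,J_1\ge c$, and*

$$
\begin{aligned}
\partial_{\kappa_r}\log J&\le-cq_r,&\partial_\mu\log J&\ge ce^{-\mu},\\
\partial_w\log J&\ge(1-p)(c-Cq_r),&\partial_\beta\log J&\ge cd/\rho-C(2-p-q),\\
\partial_\kappa\log J&\ge(1-q)(c-Cq_r),\qquad&|\nabla_a\log J|&\le C(1-p+q_r)/d.
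\end{aligned}
$$

#### B.1.1 The three phases

We work on the event of Lemma 1. By (6) and (10), throughout $[0,T]$ we have $b\le1/T$, and $\mu$ never falls more than $1/T$ below an earlier value.

**Training dynamics of Phase I.** Let $\Psi(\psi)=\sigma(\kappa)(e^w-1)e^\beta$, and consider $d\psi/ds=\nabla\Psi$ from $\psi=0$. Its solution has $a=0$, $\kappa_r=0$, and

$$\frac{dw}{ds}=qe^{w+\beta},\qquad\frac{d\beta}{dw}=1-e^{-w},\qquad\frac{d\kappa}{dw}=\frac{1-e^{-w}}{1+e^\kappa}.$$

Integrating gives $\beta=w+e^{-w}-1$ and $\kappa+e^\kappa=1+\beta$. In particular, $0\le\kappa\le\beta\le w$. The solution reaches $w=W$ at time

$$s_W=\int_0^W(1+e^{-\kappa})e^{-w-\beta}\,dw.$$

The substitution $x=e^{-w}$ shows that $s_W$ increases to $s_\star$ as $W\to\infty$. Fix a large $W=W(m,L,\delta)$ with $s_W\ge s_\star-\delta$, and put $t_{\rm I}=ns_W$. Then $n/2\le t_{\rm I}\le 2n$.

Apply Lemma 2 with $M=W+2$, up to the first time that $|\psi|=M$. We have $\dot\mu\ge\bar\zeta/5-T^{-2}$, so $\zeta\le1$ by a time $t_0=O(\log d)$. After that, $1/\zeta$ has derivative at least $1/6$ whenever it lies in $[1,T]$. Thus

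$$\zeta(t)\le\frac C{1+t-t_0}\quad(t\ge t_0),\qquad\int_0^t\bar\zeta\le C\log(d+t), \tag{11}$$

with $C$ independent of $W$.

Since $J_\varnothing$ does not depend on $\psi$, Lemma 2 also gives

$$\dot\psi=\frac1n\nabla\Psi(\psi)+O_M\Big(\frac1{nd}+\frac{\bar\zeta}d+T^{-2}\Big).$$

By (11), the error has integral $O_M(d^{-1}\log d)$ over $[0,t_{\rm I}]$. Grönwall's inequality shows that $\psi(ns)$ stays within $O_M(d^{-1}\log d)$ of the limiting solution for $s\le s_W$. In particular, $|\psi|<M$ on this interval.

On the same interval, $J=(1+o(1))J_\varnothing$ as $d\to\infty$, and $d^mJ_\varnothing\in[1-C\zeta,1]$. With (11), this proves the first part of the theorem. At time $t_{\rm I}$,

$$w\ge W-1,\quad W-2\le\beta\le W+1,\quad q>\alpha_0,\quad|a|,|\kappa_r|\le\tfrac14.$$

From then on, $\zeta\le C/n$.

**Training dynamics of Phase II.** Let $t_\star$ be the first time after $t_{\rm I}$ at which both $p\ge\alpha_0$ and $\rho\ge\alpha_1d$. We follow the path until $t_\star$ or until it leaves the region

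$$w\ge W-2,\quad e^{W-3}\le\rho\le n,\quad q\ge\alpha_0/2,\quad|a|\le1. \tag{12}$$

For large $W$, Lemmas 3 and 4 apply in this region, with constants independent of $W$.

By (9) and Lemma 4, we have $d^{-m}/2\le J\le d^{-m}+q\pi J_1$. Since $\pi\ge p/2$, it follows that

$$I\ge c\min\{1,e^w/n\},\qquad\Delta\le C/n.$$

For large $W$, we therefore have $\Delta\le I/4$.

Introduce the clock $\tau(t)=\int_{t_{\rm I}}^tI$. By Lemma 3, $dw/d\tau\ge1/4$ whenever $p\le\alpha_0$, and $d\beta/d\tau\ge1/4$ whenever $\rho\le\alpha_1d$. Once reached, neither threshold can be crossed downward. Likewise $q\ge\alpha_0$ persists.

The phase therefore ends by $\tau=O(\log d)$. Until $p$ reaches $\alpha_0$, we have $w\ge W-1+\tau/4$. So the duration of the phase is at most

$$\int\frac{d\tau}I\le C\int_0^{C\log d}\big(1+ne^{-W-\tau/4}\big)\,d\tau\le Cne^{-W}+C\log d. \tag{13}$$

In particular, $\int\Delta\,dt\le Ce^{-W}+o(1)\le1/8$ for large $W$.

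It remains to exclude the other exits from (12). By (9) and Lemma 4,

$$|\dot a|\le CI/d+\Delta,\qquad\dot\kappa_r\le CI/d+\Delta,\qquad\dot\rho\le CdI+\Delta\rho.$$

Integrating gives $|a|\le1/2$, $\kappa_r\le1/2$ and $\rho\le C(e^W+d\log d)<n$. So the path does not leave (12), and the phase ends at $t_\star$. By (13), $t_\star\le(s_\star+\delta)n<T$ when $W$, and then $d$, are large.

**Training dynamics of Phase III.** From $t_\star$ on, we follow the path for as long as the hypotheses of Lemma 5 hold. Bounded scores give $|\nabla_\psi J_u|\le Cd^{-m}$. Hence $I\ge c$ and $\Delta\le Cd^{-m}$. By Lemma 3, the bounds $p,q\ge\alpha_0$ and $\rho\ge\alpha_1d$ persist.

We use an elementary comparison. If $y$ starts above a positive constant and $\dot y\ge c-yT^{-2}$, then $y$ grows at least linearly until it reaches $T$. Put $h=1+t-t_\star$.

- Applying the comparison to $y=e^{-\kappa_r}$ and $y=e^\mu$ gives $q_r\le C/h$ and $e^\mu\ge ch$.
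- After a further $O(1)$ time, the factor $c-Cq_r$ in Lemma 5 is at least $c/2$. Applying the comparison to $y=p/(1-p)$ and $y=e^\kappa$ then gives $1-p\le C/h$ and $1-q\le C/h$.
- The function $y=\rho/d$ now satisfies $\dot y\ge c-Cy/h$, with $y(t_\star)\ge\alpha_1$. For a small enough constant $c'$, the function $c'h$ is a subsolution. So $\rho\ge c'dh$.

These estimates give $\kappa_r\le1/2+1/T$ and $|a|\le1/2+C(\log T)/d+1/T<1$, using $T\le e^{\sqrt d}$. Thus the hypotheses of Lemma 5 hold up to time $T$. This proves (3), where $\mu\ge0$ follows from $\zeta\le C/n$.

By (W1), the model writes $f_1,\dots,f_m$ and stops, except with probability $C/h$. Each step of the answer then fails with probability at most $d/\rho+Ce^{-\mu}(1+n/\rho)$. This is $O(1/h)$ by (3) and $e^{-\mu}\le Cd/n^2$. The proof of Theorem 2 is complete. ∎

#### B.1.2 Proof of Lemma 1

At $\theta=0$, equation (5) gives $J\ge(n+L)^{-m}$. For as long as (10) holds,

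$$\frac d{dt}\log J=\|\nabla\log J\|_2^2+\langle\nabla\log J,\xi\rangle\ge-\|\xi\|_2^2/4.$$

Hence $J\ge n^{-m}/2$.

Suppose that (10) holds up to iteration $k$. By a Chernoff bound, $B_k\ge Bn^{-m}/4\ge T^5/4$, except with probability $e^{-cT^5}$. Given $B_k$, the rewarded rollouts are independent. Their scores are bounded and have mean $\nabla\log J(\theta_k)$. By Hoeffding's inequality, their average is within $T^{-2}/2$ of this mean, except with probability $Ce^{-cT}$.

The Hessian of $\log J$ is the conditional covariance of the score plus the conditional mean of its derivative, given a reward. It is therefore $O(1)$, and the gradient changes by $O(T^{-3})$ during the step. So (10) holds during iteration $k$ as well.

Each such iteration advances the training time by at least $\eta n^{-m}/4$. A union bound over $\lceil4n^mT^4\rceil$ iterations finishes the proof, since $T\ge n$. ∎

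#### B.1.3 Proof of Lemma 2

Since $\rho L\le d$, we have $z_i\ge\zeta/4$. Together with (6), this gives the first claim.

Let $z_i^\circ=e^{-\mu}Y_i/d=\Theta(\zeta)$ be the value of $z_i$ without thoughts. Then $z_i/z_i^\circ=1+O_M(1/d)$ in $C^1$, and so

$$\frac{1+z_i^\circ}{1+z_i}=1+O_M(\bar\zeta/d)\quad\text{in }C^1.$$

Substituting this into (8) and using bounded scores gives the estimate for $V(\mathcal S)$. Averaging over $\mathcal S$ gives $J_u/J_\varnothing=1+O_M(\bar\zeta/d)$ in $C^1$.

Now condition on the first thought being $f_1$. At each later step, every edge has probability $O_M(1/n)$. So with probability $1-O_M(1/d)$, no later thought is among the $md$ edges whose parent is on the path. On this event, (5) gives $R/J_\varnothing=1+\rho+O_M(1/d)$ in $C^1$. Off this event, $R/J_\varnothing$ and its derivatives are $O_M(1)$. By bounded scores,

$$J_1/J_\varnothing=1+\rho+O_M(1/d)\quad\text{in }C^1.$$

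Finally, substitute both estimates into (9), using $\pi=(e^w-1)/n+O_M(n^{-2})$ in $C^1$. ∎

#### B.1.4 Proof of Lemma 3

Differentiating (9) gives

$$
\begin{aligned}
\dot w&\ge I\big[(p/\pi)(1-\pi)(1-J_u/J_1)+\partial_w\log J_1\big]-\Delta,\\
\dot\kappa&\ge I\big[(1-q)(1-J_u/J_1)+\partial_\kappa\log J_1\big]-\Delta,\\
\dot\beta&\ge I\,\partial_\beta\log J_1-\Delta.
\end{aligned}
$$

We have $J_u/J_1\le1/4$ and $\pi\le p$.

The $w$-score of a move is the indicator of an ascent minus the probability of an ascent. By (W1), this gives $\partial_w\log J_1\ge-2Lp$. In the same way, $\partial_\kappa\log J_1\ge-Lq$. Under the respective conditions $p\le\alpha_0$ and $q\le\alpha_0$, each bracket is therefore at least $\frac{63}{64}\cdot\frac34-\frac18>\frac12$.

Since $N(f_1)\ge1$, the left side of (7) gives $\partial_\beta\log R\ge\rho/(1+\rho)-C\rho/d$. This is at least $1/2$ when $3\le\rho\le\alpha_1d$ and $\alpha_1$ is small. The law of the thoughts does not depend on $\beta$, so the same bound holds for $\partial_\beta\log J_1$. ∎

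#### B.1.5 Proof of Lemma 4

Since $\rho\le n$, we have $z_i=O(\zeta)$ and $\partial_\beta z_i=O(\zeta)$. The estimates for $J_u$ and $J_\varnothing$ follow from (8) and bounded scores.

The term (7) is nonpositive if $N(f_i)=0$, and it is at most $D_i/\rho\le Cd/\rho$ otherwise. This gives the bound on $\partial_\beta\log J_1$.

For the remaining claims, put $\gamma=\min\{\rho,d\}$ and $X=\max\{1,p\gamma\}$. All expectations below are conditional on the first thought being $f_1$. Each denominator in (5) equals $\rho N(v_i)+\Theta(d)$. So the factor at level $i$ is:

- $\Theta(\gamma/d)$, if $f_i\in\mathcal S$;
- at most $1/d$, if $f_i\notin\mathcal S$;
- at least $c/d$, if $N(v_i)=0$.

**Step 1: a lower bound on $J_1$.** We claim that

$$J_1\ge c\,d^{-m}\gamma X^{m-1}. \tag{14}$$

Suppose first that $p\gamma\ge1$. The next $m-1$ thoughts are ascents with probability at least $(qp/2)^{m-1}$. In that case $R\ge c(\gamma/d)^m$, whatever follows.

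Suppose instead that $p\gamma<1$, so that $p\le1/\rho_0$. By (W1) and (W2), with probability at least $1-C(p+1/d)\ge1/2$, no later thought has its parent on the path. In that case $R\ge c\gamma d^{-m}$.

This proves (14). For large $\rho_0$, it implies $J_1\ge4d^{-m}$.

**Step 2: exceptional jumps contribute little.** Let $\mathcal E$ be the event that some jump is exceptional. We claim that

$$\mathbb E[R\,\mathbf 1_{\mathcal E}]\le\frac Cd\,d^{-m}\gamma X^{m-1}\le\frac Cd\,J_1. \tag{15}$$

If $\mathcal S$ contains $A$ distinct path edges, then $R\le Cd^{-m}\gamma^A$. A sequence of thoughts is determined by its length, the positions of its jumps, and their targets. Its probability is at most a product with a factor $\min\{1,2p\}$ for each ascent after the first thought, and a factor $C/n$ for each jump.

One factor $\gamma$ belongs to $f_1$. Assign each of the other $A-1$ factors to the move that first writes the corresponding path edge. An ascent that receives a factor contributes at most $2X$, and there are at most $m-1$ such ascents.

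Summing over the target of a jump contributes at most $C(n+m\gamma)/n\le C$. For a jump that is required to be exceptional, there are $O(n/d)$ targets. The sum is then at most $C(n/d+m\gamma)/n\le C/d$, because $\gamma\le d$ and $n\ge d^2$. These bounds are uniform over the preceding thoughts, so the targets can be summed from last to first.

There are $O(1)$ choices for the length, the positions of the jumps, and which jump is required to be exceptional. This proves the first inequality in (15). The second follows from (14).

**Step 3: the derivatives.** Outside $\mathcal E$, no chosen edge has a nonzero indicator among $\phi_\downarrow,\phi_{\rm p},\phi_{\rm c}$. The $a$-score is then $O(d/n)$. With (15) and bounded scores, this gives $|\nabla_a\log J_1|\le C/d$.

For $\kappa_r$, write $J_1=\mathbb E[R\mathbf 1_{\mathcal E}]+\mathbb E[R\mathbf 1_{\mathcal E^c}]$. The derivative of the first term is $O(J_1/d)$.

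The derivative of the second term is a sum over controller decisions at queries with parent $r$. Each decision contributes $q_r(1-q_r)$ times the expected change in $R\mathbf 1_{\mathcal E^c}$ from continuing instead of stopping. Continuing forces a jump, so by (W3) it cannot increase $R\mathbf 1_{\mathcal E^c}$. This derivative is therefore nonpositive. ∎

#### B.1.6 Proof of Lemma 5

By (5), $R\ge c$ if $\mathcal S$ contains all path edges, and $R\le1/d$ otherwise. The model writes $f_1,\dots,f_m$ and stops with probability at least $c$. Thus $J,J_1\ge c$, and it suffices to estimate the derivatives of $J$.

Each of $w,\kappa,\kappa_r$ enters the policy as an additive term in the log-odds of a binary decision. The derivative of $J$ in such a parameter is the expected sum, over those decisions, of

$$P(1-P)\,(Q^+-Q^-).$$

Here $P$ is the probability of the first option, and $Q^+,Q^-$ are the probabilities of reward after the two options.

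**Ascending and continuing.** For $w$, the options are to ascend or jump, and $P(1-P)=\Theta(1-p)$. For $\kappa$, they are to continue or stop, and $P(1-P)=\Theta(1-q)$. In both cases, there are three kinds of history.

1. The thoughts are $f_1,\dots,f_k$ with $0\le k<m$. Then $Q^+\ge c$. By (W2) and (W3), $Q^-\le C/d$. Such a decision occurs with probability at least $c$.
2. A jump occurred before the path was complete. Histories with an exceptional jump have probability $O(1/d)$. For the others, $Q^-\le C/d$.
3. The path was completed and the controller continued. These histories have probability at most $q_r$.

Summing the three contributions gives the bounds for $w$ and $\kappa$.

**Stopping at the root.** For $\kappa_r$, the options are to continue or stop, and $P(1-P)=\Theta(q_r)$. Histories with an exceptional jump have probability $O(1/d)$. For every other history, (W2) and (W3) give $Q^+\le Q^-+C/d$.

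The history $f_1,\dots,f_m$ has probability at least $c$, and there we can say more. Suppose that the controller continues. With probability at least $c$, the writer jumps to a leaf edge outside $\mathcal B$ and then ascends $m-1$ times. The budget allows this because $L\ge2m$.

These moves add a wrong edge at the root. They increase the denominator at level $m$ in (5), which was $O(\rho)$, by at least $\rho$. Unless an exceptional jump follows, $R$ therefore falls by a constant. Hence $Q^+\le Q^--c$ at this history. Summing gives $\partial_{\kappa_r}J\le-cq_r$.

**The reader.** When $\mathcal S=(f_1,\dots,f_m)$, the thought $f_1$ is invalid at the root and has weight $\rho$ there. So $z_m\ge ce^{-\mu}$, and (6) gives the bound for $\mu$.

If $\mathcal S$ contains every path edge, then $d\le D_i\le C\rho$ and $y_i\le C\rho$. The right side of (7) is then at least $cd/\rho-1/\rho\ge cd/(2\rho)$. The remaining scratchpads have probability at most $C(2-p-q)$, and they satisfy $|\partial_\beta R|\le C$. This gives the bound for $\beta$.

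**The other writer parameters.** The probability that a given step makes a jump is $O(1-p+q_r)$. Given a jump, the probability of a nonzero indicator is $O(1/d)$. So the expected absolute $a$-score is $O((1-p+q_r)/d)$. Since $R\le1$, the last bound follows. ∎

### B.2 Proof of Theorem 4

In both parts, we follow the flow while $|w|,|\beta|,|a|,|\kappa_r|\le1$ and $\kappa\le1$. We show that it cannot leave this region before the stated time. As in (6), $b\le0$ and $\mu$ is nondecreasing.

**Path-stars.** In this part, constants depend on $\ell$ and $L$, and we put $\bar\zeta=\min\{1,e^{-\mu}n\}$. The analogue of (5) is

$$R=R^\circ\prod_i(1+z_i)^{-1},\qquad R^\circ=\frac{1+\rho N(f_\ell)}{d+\rho N(r)}=O(1/d).$$

Below the root, $z_i=\Theta(e^{-\mu}n)$. Thus $\dot\mu\ge c\bar\zeta$, and as in (11), $\int_0^t\bar\zeta\le C\log(n+t)$.

Compare $\prod_i(1+z_i)^{-1}$ with its value without thoughts. The ratio is $1+O(\bar\zeta/n)$ in $C^1$ if no thought lies on the goal's arm. The complementary event has probability $O(1/n)$, and there the ratio is $1+O(\bar\zeta)$ in $C^1$. Hence

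$$J/J_\varnothing=d\,\mathbb ER^\circ+O(\bar\zeta/n)\quad\text{in }C^1.$$

From a query whose parent is not $r$, the writer's law is a multiple of the uniform law plus a signed remainder. The remainder is supported on the query edge and the edges adjacent to it in the same arm. Its total variation is $O(1/n)$ in $C^1$.

Expand the law of the thoughts in these two parts, until the first uniform move, the first stop, or the arrival at $f_\ell$.

- After a uniform move or a stop, the thoughts with parent $r$ are independent of the goal. Averaging $dR^\circ$ over the goal gives exactly $1$.
- Arriving at $f_\ell$ first requires at least $\ell$ remainder moves. These terms have total variation $O(n^{-\ell})$ in $C^1$.

The signed weights of all terms sum to one. Therefore $d\,\mathbb ER^\circ=1+O(n^{-\ell})$ in $C^1$.

It follows that $|\dot\psi|\le C(n^{-\ell}+\bar\zeta/n)$, so $|\psi(t)|<1$ for $t\le cn^\ell$. During this time, $J\le2J_\varnothing\le2/d$.

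**Length penalty.** Let $J_\lambda=\mathbb E[e^{-\lambda K}R]$. The bound $z_i\ge\zeta/4$ holds for every scratchpad, so the integral estimate in (11) remains valid.

If the controller used the probability $q$ at every query, the mean of $e^{-\lambda K}$ would be

$$A(\kappa)=1-(1-e^{-\lambda})\sum_{j=1}^Le^{-\lambda(j-1)}q^j,\qquad\text{which satisfies}\quad A'(\kappa)\le-c\lambda q.$$

Decompose $J_\lambda$ by the first thought, as in (9). There are three corrections to $A$.

- The terms containing $\pi$ contribute $O(q/n)$.
- Replacing $V(\mathcal S)$ by $V(\varnothing)$ costs $O(q\bar\zeta/d)$, by Lemma 2.
- After a uniform first thought, a query with parent $r$ occurs with probability $O(1/d)$. Since $e^{-\lambda K}=1+O(\lambda)$, ignoring such queries costs $O(q\lambda/d)$.

By bounded scores, all three estimates hold in $C^1$. Thus

$$J_\lambda/J_\varnothing=A(\kappa)+O\big(q\,(1/n+\lambda/d+\bar\zeta/d)\big)\quad\text{in }C^1.$$

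This ratio is $\Theta(1)$. For $\lambda\ge C/n$ with $C$ large, we obtain

$$-Cq\le\dot\kappa\le-c\lambda q+C\bar\zeta/d.$$

The lower bound gives $e^{-\kappa}\le1+Ct$. For $t\le e^{cd}$, the upper bound and (11) then give $\kappa<1$ and $\lambda\int_0^tq\le C\log(2+t)$.

Every other coordinate of $\psi$ therefore moves by at most

$$C\Big(\frac1{\lambda n}+\frac1d\Big)\log(2+t)+\frac{C\log(d+t)}d.$$

This is less than $1$ for $t\le\exp(c\min\{\lambda n,d\})$. During this time, Lemma 2 gives $J\le2d^{-m}$. ∎

## Appendix C. Generalization Analysis

**Proof of Theorem 3.** We have $t_\star\le(2(e-2)+1/20)n<3n/2$. So $h\ge t/4$ whenever $t\ge2n$. Substituting (3) into Theorem 1 and using $\widetilde m\le\widetilde N$, the probability of an incorrect answer is at most

$$\frac{C\widetilde m}t\Big(\frac{\widetilde N}n+2+\frac{\widetilde N}d+\widetilde m\Big)\le\frac{C'\widetilde N\widetilde m}t.\qquad∎$$
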